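\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\def\Gauss{\mathrm{N}}
\def\T{\mathrm{\scriptscriptstyle T}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ls{\mathbf{L}}
\def\I{\mathrm{I}}
\def\ind{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks
\title{Local linear shrinkage for data integration:\\ matching the best partition of the sources in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes methods for multi-source regression often divide the sources into groups and shrink each group with its own covariance estimate. We develop an optimality theory for this local linear shrinkage when the number of predictors is proportional to the number $n$ of sources. The benchmark is an oracle that sees the true coefficients, picks the best partition of the sources into any number of groups, and picks the best singular values within every group. We construct an estimator that uses $n^{3+o(1)}$ arithmetic operations and asymptotically does at least as well as this oracle. The prior need not be a mixture: we only require uniform integrability of its squared projections outside an unknown subspace of dimension $o(n)$. For Gaussian mixture priors with any number of components and no separation, the estimator attains the exact asymptotic minimax risk among all estimators. We also show that local rules improve on global shrinkage precisely when quadratic forms fail to concentrate under the prior.
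\end{abstract}

\section{Introduction}
In multi-tissue genetic studies, the expression of a gene is regressed on the same $p$ variants in each of $n$ tissues. Estimates improve when tissues borrow strength from one another. However, tissues are not all alike, and it is seldom known which of them should be pooled.

If all sources are pooled, the natural estimator is that of \cite{EM72}, which shrinks the singular values of the matrix of least squares estimates. \cite{CX26} found the asymptotically optimal shrinkage function for a Gaussian prior when $p$ and $n$ are proportional, building on \cite{LW22}; see \cite{Tr22} for rotation invariant priors. To accommodate more complex priors, they then proposed \emph{local linear shrinkage}. Here the prior is a mixture of centered Gaussians, labels are sampled by a Markov chain, and each group receives its own covariance shrinkage. Related mixture methods are widely used in genetics \citep{Ur19} and imaging \citep{YSM12}. The aim of \cite{CX26} is a scalable method that works whatever the structure of the parameter, but their optimality theory covers only the global rule. This leaves open whether a best grouping can be matched efficiently, what happens if the mixture model is false, and when grouping helps at all.

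Existing tools do not settle these questions. Learning a Gaussian mixture in total variation takes order $p^2$ observations per component \citep{As20}, whereas only order $p$ are available. Risk bounds for the nonparametric maximum likelihood estimator grow exponentially in $p$ \citep{SG20}. Kernel spectral clustering can separate Gaussian classes by their covariances \citep{CB16}, but its analysis presumes that such classes exist. Spectral pooling across known groups is studied by \cite{Ma26} in a low-rank model. Finally, aggregating estimators \citep{Ge86,LB06} over all partitions involves more than exponentially many candidates.

Our main result, Theorem \ref{thm:main}, gives a polynomial time estimator whose loss is asymptotically at most
\[
\min_{\text{partitions of the sources}}\quad \min_{\text{singular value shrinkage in each group}}\ \text{realized loss}.
\]
Both minima are taken with knowledge of the true coefficients, and the leading constant is one. The result holds at every aspect ratio, for every prior satisfying a mild tail condition. The estimator also matches oracles that share covariance information between groups. Corollary \ref{cor:minimax} deduces exact minimaxity for Gaussian mixtures, and Theorem \ref{thm:dichotomy} characterizes the priors for which global shrinkage is enough.

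The key fact is that seeing the truth does not help the oracle to choose its groups. We assign each source one of boundedly many types, using its inner products with a few other sources. Simultaneously for all choices of groups, the loss then depends, up to a small error, only on how many sources of each type lie in each group. The types adapt the weak regularity lemma of \cite{FK99} and regularization by random neighborhoods \citep{Is06}. Their use is modeled on approximation schemes for dense graph problems \citep{GGR98,AKK99}. We compare the data with a Gaussian mixture by Lindeberg replacement \citep{Ch06}. For a single covariance matrix such comparisons are known when quadratic forms concentrate \citep{BZ08,Ya15}, or when the data consist of given concentrated classes \citep{Se20}. Here concentration is not assumed, and the comparison must hold for exponentially many subsets at once.

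Section \ref{sec:setup} defines the model and the oracles. Section \ref{sec:types} constructs the types and states the comparison. Section \ref{sec:estimator} presents the estimator and its optimality. All proofs are in the Supplementary Material.

\section{Data integration by local linear shrinkage}\label{sec:setup}
Source $t\in[n]=\{1,\dots,n\}$ provides a least squares estimate $\widehat\beta^{(t)}\mid\beta^{(t)}\sim\Gauss(\beta^{(t)},Q)$, where $Q=\sigma_0^2(X^\T X)^{-1}$ is known. Put $y_t=Q^{-1/2}\widehat\beta^{(t)}$ and $\theta_t=Q^{-1/2}\beta^{(t)}$. The model is
\begin{equation}\label{eq:model}
y_t=\theta_t+z_t,\qquad \theta_t\sim\pi_n,\qquad z_t\sim\Gauss(0,\I_p),
\end{equation}
with all $\theta_t$ and $z_t$ independent and $\pi_n$ unknown. Stacking rows gives $n\times p$ matrices $Y=\Theta+Z$. We use the loss
\[
\Ls(\widehat\Theta)=(np)^{-1}\norm{\widehat\Theta-\Theta}_F^2 .
\]
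In the original coordinates this is the standardized prediction error at the design $X$. When $Q\propto\I$ it is a multiple of the Frobenius loss of \cite{CX26}. Least squares has risk one. Throughout, $\norm{A}$ is the operator norm of a matrix $A$.

\begin{assumption}[Dimension]\label{a:dim}
$p/n\to c\in(0,\infty)$.
\end{assumption}
\begin{assumption}[Prior]\label{a:prior}
There are orthogonal projections $P=P_n$ with $d_n=p-\rank P=o(p)$ such that the family $\{(u^\T P\theta)^2:\norm u=1,\ \theta\sim\pi_n,\ n\ge1\}$ is uniformly integrable.
\end{assumption}
Both assumptions are in force from now on. The estimator does not know $P$. We write $x_t=P\theta_t$ and $\bar y_t=x_t+z_t$, and drop $t$ for a generic copy.

\begin{remark}
Assumption \ref{a:prior} holds if the projections have a bounded moment of some order above two. This covers every mixture of centered Gaussians with bounded covariances, and multivariate $t$ priors with bounded scale and a fixed number of degrees of freedom above two. It also holds if the coordinates in some orthonormal basis are i.i.d.\ from a fixed law of finite variance, such as a spike and slab. To any of these one may add an arbitrary signal, of any size and with any dependence, lying in a subspace of dimension $o(p)$.
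\end{remark}

For $T\subseteq[n]$, let $Y_T$ be $Y$ with the rows outside $T$ set to zero, and similarly for other matrices. Write its singular value decomposition as $Y_T=\sum_{i\le |T|\wedge p}\sigma_{T,i}u_{T,i}v_{T,i}^\T$. A \emph{groupwise rule} has the form
\begin{equation}\label{eq:groupwise}
\sum_{T\in\mathcal T}\sum_i \phi_{T,i}\,u_{T,i}v_{T,i}^\T,\qquad \mathcal T\text{ a partition of }[n],\quad \phi_{T,i}\in\mathbb R .
\end{equation}
This includes $\widehat\theta_t=(\I-\widehat\Sigma_T^{-1})y_t$ for $t\in T$, whenever $\widehat\Sigma_T$ has the eigenvectors of the sample covariance of group $T$. In particular, it includes the local rule of \cite{CX26} with hard labels, for any number of components and any bandwidth. Let $\Ls^{\rm part}$ be the smallest realized loss of \eqref{eq:groupwise} over all $\mathcal T$ and $\phi$. Let $\Ls^{\rm glob}$ be the smallest loss when $\mathcal T=\{[n]\}$.

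A groupwise rule ignores what other groups say about a group's covariance. To allow such sharing, define
\[
S_T=n^{-1}Y_T^\T Y_T,\qquad R_T=(\I+S_T)^{-1},\qquad F(T_1,\dots,T_k)=Y_{T_1}R_{T_1}R_{T_2}\cdots R_{T_k}.
\]
The sets may overlap, repeat or be empty. A \emph{pooled rule $\rho$ of order $k$} consists of $k^2$ sets $T_{ji}\subseteq[n]$ and $k$ coefficients $\gamma_j\in[-k,k]$. It estimates $\Theta$ by $Y-\Xi_\rho(Y)$, where
\[
\Xi_\rho(Y)=\sum_{j=1}^k\gamma_jF(T_{j1},\dots,T_{jk}).
\]
Let $\mathcal R_k$ be the set of these rules, $\Ls_\rho$ the loss of $\rho$, and $\Ls^{(k)}=\min_{\rho\in\mathcal R_k}\Ls_\rho$. This minimum is also taken after seeing $\Theta$ and $Y$.

The partition oracle may use up to $n$ groups and $n$ free singular values. Nevertheless, pooled rules of bounded order do almost as well.

\begin{proposition}\label{prop:reduce}
$\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\E\,(\Ls^{(k)}-\Ls^{\rm part})_+=0$.
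\end{proposition}

The class $\mathcal R_k$ still involves $2^{k^2n}$ choices of sets. We reduce these next.

\section{Grouping the sources}\label{sec:types}
A \emph{type map} is a measurable function $a$ on $\mathbb R^p$ with finitely many values. Put $w_b=\Pr\{a(\bar y)=b\}$ and, when $w_b>0$, $\Omega_b=\E\{xx^\T\mid a(\bar y)=b\}$. Call $a$ \emph{$\delta$-regular} if
\begin{equation}\label{eq:regular}
\E\,\big|x^\T Ax-\tr(A\Omega_{a(\bar y)})\big|\le\delta p\qquad\text{for every $A$ with }\norm A\le1 .
\end{equation}
Thus the type of a source predicts any given quadratic form in its coefficients. Regular type maps always exist with a number of values that does not grow with $p$, and they can be found by sampling. Define the rounded square
\[
q_\ell(s)=2^{-\ell}\lfloor2^\ell\min(s^2,\ell)\rfloor,\qquad \ell=1,2,\dots
\]

\begin{lemma}\label{lem:anchors}
For every $\delta>0$ there are integers $\ell$ and $J$ such that, for large $n$, the map
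\[
a(y)=\big(q_\ell(y^\T\bar y_j/\sqrt p)\big)_{j\le J}
\]
is $\delta$-regular with probability at least $1-\delta$ over $\bar y_1,\dots,\bar y_J$.
\end{lemma}

Fix a nonrandom type map and let $a_t=a(\bar y_t)$. Given $(\Theta,Z)$, draw independent vectors $\widetilde\theta_t\sim\Gauss(0,\Omega_{a_t})$ and $\widetilde z_t\sim\Gauss(0,\I)$, and put $\widetilde y_t=\widetilde\theta_t+\widetilde z_t$. These surrogate data follow \eqref{eq:model} with the prior $\sum_bw_b\Gauss(0,\Omega_b)$. Quantities computed from them carry a tilde.

\begin{theorem}\label{thm:compare}
For every $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For every $M$ and all large $n$, every $\delta$-regular type map with at most $M$ values satisfies
\[
\E\max_{\rho\in\mathcal R_k}|\Ls_\rho-\widetilde\Ls_\rho|\le\varepsilon .
\]
\end{theorem}

The surrogate shares only the types with the data. Averaging over it and applying Jensen's inequality gives the first part of the next corollary. The second part holds because surrogate rows of the same type are exchangeable.

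\begin{corollary}\label{cor:table}
In the setting of Theorem \ref{thm:compare}, let $\overline\Ls_\rho=\E(\widetilde\Ls_\rho\mid a_1,\dots,a_n)$. Then $\E\max_{\rho\in\mathcal R_k}|\Ls_\rho-\overline\Ls_\rho|\le\varepsilon$. Moreover, $\overline\Ls_\rho$ is unchanged when a type-preserving permutation of $[n]$ is applied to all the sets of $\rho$.
\end{corollary}

\section{Estimation of the coefficient matrix}\label{sec:estimator}
By Corollary \ref{cor:table}, the oracle's groups can be rearranged so that membership depends only on the type of a source and on its index. This suggests the following estimator, which has one integer parameter $m$.

\begin{enumerate}
\item \emph{Split.} Draw an independent copy $Z'$ of $Z$. With $\alpha=n^{-1/4}$, put $Y^+=Y+\alpha Z'$ and $Y^-=Y-\alpha^{-1}Z'$. This is Gaussian data fission \citep{Le25}.
\item \emph{Label.} For $\lambda=1,\dots,m$ compute
\[
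K^\lambda=p^{-1/2}\,Y^+\{\I+(Y^+)^\T Y^+/(n\lambda)\}^{-1}(Y^+)^\T .
\]
Label source $t$ by the array $(q_m(K^\lambda_{tj}))_{\lambda,j\le m}$ together with its \emph{bin} $\lceil mt/n\rceil$. Sources with equal labels form a \emph{cell}. There are at most $M_m=m(m2^m+1)^{m^2}$ cells.
\item \emph{Regress.} Let $\mathcal F$ be the span of the matrices $F(T_1,\dots,T_m)$, computed from $Y^+$, in which each $T_i$ is a union of cells. With $\Pi_{\mathcal F}$ the orthogonal projection for the Frobenius inner product, return
\[
\widehat\Theta=Y^++\Pi_{\mathcal F}(Y^--Y^+).
\]
\end{enumerate}
The estimate of the coefficient matrix is $\widehat\Theta Q^{1/2}$. The ridge factor in Step 2 keeps a large low-rank signal from swamping the inner products. Take any $m=m_n\to\infty$ so slowly that $2^{mM_m}=n^{o(1)}$. There are then $n^{o(1)}$ regressors, and the cost is $n^{3+o(1)}$ arithmetic operations.

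\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:dim} and \ref{a:prior}, for every fixed $k$,
\[
\E\Big[\Ls(\widehat\Theta)-\min\big(\Ls^{\rm part},\Ls^{(k)}\big)\Big]_+\longrightarrow0 .
\]
\end{theorem}

Under the mixture model of \cite{CX26}, this gives optimality among all estimators.

\begin{corollary}\label{cor:minimax}
For each $n$, take any number of weights $w_j$ and covariance matrices $\Omega_j$, with $\sup_{n,j}\norm{\Omega_j}<\infty$. Let $\mathcal P_n$ consist of the priors $\sum_jw_j\Gauss(0,O_j\Omega_jO_j^\T)$ with arbitrary orthogonal $O_j$. Then
\[
\sup_{\pi_n\in\mathcal P_n}\E\,\Ls(\widehat\Theta)=\inf_{\check\Theta}\sup_{\pi_n\in\mathcal P_n}\E\,\Ls(\check\Theta)+o(1).
\]
This remains true if the competitors $\check\Theta$ are told the component label of every source.
\end{corollary}

Thus ignorance of the number of components, their weights, their spectra and the labels has no first-order minimax cost. The labels need not be recoverable.

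\subsection{When is global shrinkage enough?}
Measure the heterogeneity of the prior by
\[
D_n=\sup_{\norm A\le1}p^{-1}\,\E\,|x^\T Ax-\E\,x^\T Ax| .
\]
The condition $D_n\to0$ is the weak concentration of quadratic forms that governs the Marchenko--Pastur theorem \citep{Ya15}. It also decides whether grouping helps.

\begin{theorem}\label{thm:dichotomy}
(a) If $D_n\to0$, then $\E\Ls^{\rm part}=\E\Ls^{\rm glob}+o(1)$, and $\E\Ls^{(k)}\ge\E\Ls^{\rm glob}-o(1)$ for every $k$.

(b) If $\liminf D_n>0$, then $\liminf\E(\Ls^{\rm glob}-\Ls^{(k)})>0$ for some $k$. Consequently,
\[
\liminf_{n\to\infty}\E\{\Ls^{\rm glob}-\Ls(\widehat\Theta)\}>0 .
\]
\end{theorem}

\begin{example}
The following distribution is discussed in \cite{Ya15}. Let $\Pi$ be a projection of rank $p/2$, and let $\pi_n=\frac12\Gauss(0,\tau\Pi)+\frac12\Gauss\{0,\tau(\I-\Pi)\}$ with $\tau>0$. The prior covariance is a multiple of the identity, and all sources have nearly equal signal strength. Yet $A=2\Pi-\I$ gives $D_n\ge\tau/2$. Hence $\widehat\Theta$ beats every global singular value shrinker by a fixed margin, including one tuned with the true $\Theta$.
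\end{example}

\section{Discussion}
The best that can be achieved by partitioning the sources and shrinking singular values is attainable in polynomial time, without a mixture model and without recovering a partition. Theorem \ref{thm:compare} also supports centered Gaussian mixtures as a working model. For the purpose of local linear shrinkage, every prior satisfying Assumption \ref{a:prior} behaves approximately like one.

The results have limits. They are asymptotic and give no rate. The number of regressors grows very quickly with $m$, so the estimator establishes what is possible and is not proposed for a few dozen tissues. We report no numerical experiments. Step 3 may be enlarged by any $o(n^{3/2})$ matrices computed from $Y^+$, such as corrections from a fitted mixture, and the same proof applies. Outside Corollary \ref{cor:minimax}, optimality is relative to the stated oracles; entrywise thresholding may do better when the prior is sparse in a known basis. Priors with infinite variance in most directions, such as the horseshoe, and the unstandardized loss for general $Q$ are not covered.

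\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{SUPPLEMENTARY MATERIAL}

\section{Preliminaries}
Constants $C$ depend only on $c$ and the sequence of priors, unless subscripts indicate more. All bounds are for large $n$. Let $\bar Y$ have rows $\bar y_t$, so that $\rank(Y-\bar Y)\le d_n$.

Each of $x$, $z$, $\bar y$ and $P\bar y$ has uniformly integrable squared projections. If $\xi$ and $\xi'$ are independent vectors with this property, then
\begin{equation}\label{eq:ui}
\norm{\E\xi\xi^\T}\le C,\qquad \norm\xi^2/p\ \text{ and }\ (\xi^\T\xi')^2/p\ \text{ are uniformly integrable}.
\end{equation}
Indeed, $\norm\xi^2/p$ is an average of squared projections. For the last claim, condition on $\xi'$ and write $(\xi^\T\xi')^2/p=(\xi^\T\xi'/\norm{\xi'})^2\cdot\norm{\xi'}^2/p$. The product exceeds $L^2$ only if a factor exceeds $L$. A second moment calculation also gives
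\begin{equation}\label{eq:noise}
\E|x^\T Az|+\E|z^\T Az-\tr A|\le C\sqrt n\,\norm A .
\end{equation}

The singular values of a standard Gaussian $r\times r'$ matrix with $r\le r'$ are all within $\sqrt r+u$ of $\sqrt{r'}$, with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS01}. Together with \eqref{eq:ui} and the weak law of large numbers, this shows that
\[
\mathcal E_0=\{\norm Z\le C_0\sqrt n,\ \norm{\bar Y}_F\le C_0n\}
\]
has probability tending to one for a suitable $C_0$. Put $W_T=Y_TR_T/\sqrt n$.

\begin{lemma}\label{lem:stable}
For $\rho\in\mathcal R_k$ and any matrices $Y,Y'$, we have $\norm{\Xi_\rho(Y)}\le C_k\sqrt n$ and
\[
\norm{\Xi_\rho(Y)-\Xi_\rho(Y')}_F\le C_k\min\big\{\norm{Y-Y'}_F,\ \sqrt{n\rank(Y-Y')}\big\}.
\]
Changing the set memberships of $r$ sources changes $\Xi_\rho(Y)$ by at most $C_k\sqrt{nr}$ in Frobenius norm.
\end{lemma}
\begin{proof}
Let $H=n^{-1/2}\left(\begin{smallmatrix}0&Y_T\\Y_T^\T&0\end{smallmatrix}\right)$. The matrices $W_T$, $\mathrm iR_T$ and $\mathrm i(\I+Y_TY_T^\T/n)^{-1}$ are blocks of $(H-\mathrm i)^{-1}$, which has norm at most one. By the resolvent identity, the change in $(H-\mathrm i)^{-1}$ has Frobenius norm and rank at most those of the change in $H$. Now change the factors of each product one at a time.
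\end{proof}

In particular $\max_{\rho\in\mathcal R_k}\Ls_\rho\le C_k(1+\norm Z_F^2/n^2)$. Every oracle loss is at most $\norm Z_F^2/(np)$. These bounds have bounded second moments, which lets us pass from bounds in probability to bounds in mean.

Let $\mathcal G_\Lambda$ be the set of $\Lambda$-Lipschitz functions on $[0,\infty)$ that vanish at $0$ and on $[\Lambda,\infty)$. For such a function put $g[Y_T]=\sqrt n\sum_ig(\sigma_{T,i}/\sqrt n)u_{T,i}v_{T,i}^\T$.

\begin{lemma}\label{lem:approx}
(i) If $f_1,\dots,f_l$ are continuous on $[0,1]$, then $Y_{T_1}R_{T_1}f_1(R_{T_1})\cdots f_l(R_{T_l})$ is within $\varepsilon n$ in Frobenius norm of $\Xi_\rho(Y)$, for all $Y$, for a rule $\rho$ whose order depends only on $\varepsilon$ and the $f_i$.

(ii) For $g\in\mathcal G_\Lambda$ the same holds for $g[Y_T]$, with a rule that uses only the sets $T$ and $\emptyset$ and whose order depends only on $\varepsilon$ and $\Lambda$.
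\end{lemma}
\begin{proof}
Part (i) is the Weierstrass theorem, since $0\preceq R_T\preceq\I$ and $\norm{W_T}\le1$. If $g$ vanishes near zero, then $g[Y_T]=Y_TR_Tf(R_T)$ for the continuous $f$ given by $f\{1/(1+s^2)\}=g(s)(1+s^2)/s$. By the Arzel\`a--Ascoli theorem, finitely many such functions approximate all of $\mathcal G_\Lambda$ uniformly to within $\varepsilon/2$.
\end{proof}

\section{Proofs of Section \ref{sec:setup}}
Put $\Xi_T^*=\sum_i(u_{T,i}^\T Zv_{T,i})u_{T,i}v_{T,i}^\T$. Optimizing over $\phi$ in \eqref{eq:groupwise} gives
\[
np\,\Ls^{\rm part}=\min_{\mathcal T}\sum_{T\in\mathcal T}\norm{Z_T-\Xi_T^*}_F^2 .
\]
The first lemma below handles a bounded number of groups. The second handles all small groups together.

\begin{lemma}\label{lem:large}
For every $\varepsilon>0$ there is $\Lambda$ such that, with probability tending to one,
\[
\max_{T\subseteq[n]}\ \min_{g\in\mathcal G_\Lambda}\norm{\Xi_T^*-g[Y_T]}_F\le\varepsilon n .
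\]
\end{lemma}
\begin{proof}
Condition on $\Theta$, fix $T\ne\emptyset$ and $h\in(0,1)$, and delete the rows outside $T$. Let $r=|T|\wedge p$, $r'=|T|\vee p$, $s_i=\sigma_{T,i}/\sqrt n$ and $b_i=u_{T,i}^\T\Theta v_{T,i}/\sqrt n$. Then $s_i-b_i=u_{T,i}^\T Zv_{T,i}/\sqrt n$, which lies in $[-C_0,C_0]$ on $\mathcal E_0$.

Give each pair of singular vectors a random common sign. By the Jacobian of the singular value decomposition \citep{Ja54}, the two frames of singular vectors and the vector $s$ have joint density proportional to
\[
\mathcal J(s)\exp\{n(s^\T b-\norm s^2/2)\},\qquad \mathcal J(s)=\prod_is_i^{r'-r}\prod_{i<j}(s_i-s_j)(s_i+s_j).
\]
The base measure is uniform on each frame and Lebesgue on $s_1>\dots>s_r>0$. We make two changes of variables.

First, permuting the columns of both frames by $\tau$ preserves the base measure. Hence $\E\exp\{ns^\T(b_\tau-b)\}=1$. If $b^\downarrow$ is the decreasing rearrangement of $b$, then outside probability $n!\,e^{-h^2n^2}$,
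\begin{equation}\label{eq:sorted}
s^\T(b^\downarrow-b)\le h^2n .
\end{equation}

Second, let $\zeta$ have its first $i$ entries equal to $h$ and the others zero. The shift $s\mapsto s+\zeta$ maps the ordered region into itself, so
\[
\E\left[\frac{\mathcal J(s+\zeta)}{\mathcal J(s)}\exp\{-n\zeta^\T(s-b)-n\norm\zeta^2/2\}\right]\le1 .
\]
No factor of $\mathcal J$ decreases. If $s_{i-j+1}-s_{i+j}\le h$, then $j^2$ factors at least double. The probability that this happens together with $\mathcal E_0$ is therefore at most $2^{-j^2}e^{(C_0+1)hn^2}$. Take $j$ to be a large constant multiple of $\sqrt h\,n$ and sum over $i$. On $\mathcal E_0$, outside probability $ne^{-hn^2}$,
\begin{equation}\label{eq:atomless}
\text{every interval of length $h$ contains at most $\nu n$ of the $s_i$,}\qquad \nu=C\sqrt h .
\end{equation}
Both exceptional probabilities are $o(2^{-n})$. So with probability tending to one, $\mathcal E_0$, \eqref{eq:sorted} and \eqref{eq:atomless} hold for all $T$. The rest of the proof is deterministic.

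For real $u$ let $N(u)=\#\{i:b_i>u\}$ and $e(u)=\#\{i\le N(u):b_i\le u\}$. Exactly $e(u)$ indices $i>N(u)$ have $b_i>u$. Comparing both sets of indices with $s_{N(u)}$ and using \eqref{eq:atomless},
\[
\sum_is_i\big(\ind\{b_i^\downarrow>u\}-\ind\{b_i>u\}\big)\ge h\,\{e(u)-\nu n\}_+ .
\]
Integrating in $u$ and using \eqref{eq:sorted} gives $\int\{e(u)-\nu n\}_+\,du\le hn$. Fix $\Lambda_0\ge1$, put $H=\Lambda_0+C_0$, and let $\mathrm{cl}$ denote clipping to $[-H,H]$. Then
\[
\sum_i|\mathrm{cl}(b_i^\downarrow)-\mathrm{cl}(b_i)|=\int_{-H}^H2e(u)\,du\le2hn+4H\nu n .
\]
Choose a nondecreasing $\psi:[0,\infty)\to[-H,H]$ with $\psi(s_i)=\mathrm{cl}(b_i^\downarrow)$. Its linear interpolant $\psi_h$ on the grid $\{0,h,2h,\dots\}$ is $2H/h$-Lipschitz. The oscillations of $\psi$ over the grid intervals sum to at most $2H$, so $\sum_i|\psi(s_i)-\psi_h(s_i)|\le2H\nu n$.

Define $g$ by clipping $s-\psi_h(s)$ to $[-C_0,C_0]$ and multiplying by a piecewise linear cutoff that equals one on $[h,\Lambda_0]$ and vanishes at $0$ and beyond $\Lambda_0+1$. Then $g\in\mathcal G_\Lambda$ with $\Lambda$ depending only on $h$, $\Lambda_0$ and $C_0$. If $s_i\le\Lambda_0$, then $\mathrm{cl}(b_i)=b_i$. At most $\nu n$ of the $s_i$ are below $h$, and at most $d_n+C_0^2n/\Lambda_0^2$ are above $\Lambda_0$. Since $|s_i-b_i-g(s_i)|\le2C_0$ for all $i$,
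\[
\norm{\Xi_T^*-g[Y_T]}_F^2=n\sum_i\{s_i-b_i-g(s_i)\}^2\le Cn^2\big(H\sqrt h+d_n/n+\Lambda_0^{-2}\big).
\]
Choose $\Lambda_0$ large and then $h$ small.
\end{proof}

\begin{lemma}\label{lem:small}
For every $\varepsilon>0$ there are $\eta>0$ and $k$ such that the following holds with probability at least $1-\varepsilon$. For every collection $\mathcal T_0$ of disjoint sets of size at most $\eta n$, with union $T_0$, there is $\rho\in\mathcal R_k$ such that $\Xi_\rho(Y)$ vanishes outside the rows $T_0$ and
\[
\norm{Z_{T_0}-\Xi_\rho(Y)}_F\le\Big(\sum_{T\in\mathcal T_0}\norm{Z_T-\Xi_T^*}_F^2\Big)^{1/2}+5\varepsilon n .
\]
\end{lemma}
\begin{proof}
Let $Y'=YP=\bar YP$, with rows $y_t'$. Fix $T$ with $|T|\le\eta n$ and condition on $\Theta$. The part of the range of $P$ orthogonal to $\{x_t:t\in T\}$ has dimension at least $p-d_n-\eta n$. The projections of the $y_t'$, $t\in T$, onto it are independent standard Gaussians. For small $\eta$, the $|T|$th singular value of $Y_T'$ is thus at least $\sqrt p/2$ outside probability $2e^{-p/32}$. There are at most $(e/\eta)^{\eta n}$ such sets. For small $\eta$ the bound therefore holds for all of them with probability tending to one. Assume this and $\mathcal E_0$.

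Put $\gamma_t=z_t^\T y_t'/\norm{y_t'}^2$. The bound for singletons gives $|\gamma_t|\le C$. Let $G$ have rows $g_t=z_t-\gamma_ty_t'$, so that $g_t^\T y_t'=0$. Let $\Pi_T$ project onto the span of $\{y_t':t\in T\}$. The rows of $\Xi_T^*$ and of $Z_T-G_T$ lie in the range of the projection $\Pi_T+\I-P$. Hence
\[
\norm{Z_T-\Xi_T^*}_F^2\ge\norm{G_T}_F^2-\norm{G_T\Pi_T}_F^2-\norm{Z_T(\I-P)}_F^2 .
\]
The last terms sum to at most $\norm{Z(\I-P)}_F^2$, which has mean $nd_n=o(n^2)$. Next let $\kappa_{st}=\{(z_s^\T y_t')^2+(y_s'^\T y_t')^2\}/p$. At most $\eta n^2$ ordered pairs lie in a common group, so for any $L$,
\[
\sum_{T\in\mathcal T_0}\norm{G_T\Pi_T}_F^2\le\frac4p\sum_{T\in\mathcal T_0}\sum_{s\ne t\in T}(g_s^\T y_t')^2\le CL\eta n^2+C\sum_{s\ne t}\kappa_{st}\ind\{\kappa_{st}>L\}.
\]
The right side does not involve $\mathcal T_0$. Using \eqref{eq:ui} and Markov's inequality, choose $L$ large and then $\eta$ small. With probability at least $1-\varepsilon$, all the events above hold and, for every $\mathcal T_0$,
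\[
\norm{G_{T_0}}_F^2\le\sum_{T\in\mathcal T_0}\norm{Z_T-\Xi_T^*}_F^2+\varepsilon^2n^2 .
\]

It remains to turn the correction with rows $\gamma_ty_t'$, $t\in T_0$, into a pooled rule. Round the $\gamma_t$ to a fixed finite grid $\{\gamma^{(j)}\}$. Since $\norm{Y'}_F\le C_0n$, this moves the correction by at most $\varepsilon n$ and gives $\sum_j\gamma^{(j)}Y'_{T_j}$, where the $T_j$ partition $T_0$. Clip the singular values of each term at $C_0\sqrt n$. This is the Frobenius projection onto an operator norm ball containing $Z_{T_j}$, so it does not increase the distance to $Z_{T_j}$.

In total, at most $C_0^2n/\Lambda_0^2$ singular values of the $Y_{T_j}'$ exceed $\Lambda_0\sqrt n$. For large $\Lambda_0$, tapering the corresponding components to zero costs at most $\varepsilon n$. The correction is now $\sum_jf_j[Y_{T_j}']$, with all $f_j$ in a fixed $\mathcal G_\Lambda$. By Lemma \ref{lem:approx} it is within $\varepsilon n$ of some $\Xi_\rho(Y')$ of bounded order supported on $T_0$. Since $\rank(Y-Y')\le d_n$, Lemma \ref{lem:stable} replaces $Y'$ by $Y$ at cost $o(n)$.
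\end{proof}

\subsection{Proof of Proposition \ref{prop:reduce}}
Take $\eta$ from Lemma \ref{lem:small}, and apply that lemma to the groups of size at most $\eta n$ in an optimal partition. There are at most $1/\eta$ other groups. By Lemmas \ref{lem:large} and \ref{lem:approx}, each of their $\Xi_T^*$ is within $\varepsilon\sqrt\eta\,n$ of a rule of bounded order supported on $T$. The sum of all these rules has order at most some $k(\varepsilon)$. With probability at least $1-\varepsilon-o(1)$ it follows that
\[
(np\,\Ls^{(k(\varepsilon))})^{1/2}\le(np\,\Ls^{\rm part})^{1/2}+6\varepsilon n .
\]
Both losses are at most $\norm Z_F^2/(np)$, and $\Ls^{(k)}$ is nonincreasing in $k$. Letting $\varepsilon\to0$ completes the proof. \qed

\section{Proofs of Section \ref{sec:types}}
\subsection{Proof of Lemma \ref{lem:anchors}}
Let $\kappa(y,y')=(y^\T y')^2/p$ and $\kappa_\ell(y,y')=q_\ell(y^\T y'/\sqrt p)$. Let $\bar y,\bar y'$ be independent copies with law $\mu$, independent of $\bar y_1,\dots,\bar y_J$. By \eqref{eq:ui},
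\[
\omega_\ell=\sup_n\E|\kappa(\bar y,\bar y')-\kappa_\ell(\bar y,\bar y')|\to0\qquad(\ell\to\infty).
\]
Put $k_y=\kappa_\ell(\cdot,y)\in L^2(\mu)$. Define the operators $\mathcal C=\E(k_{\bar y}\otimes k_{\bar y})$ and $\widehat{\mathcal C}=J^{-1}\sum_{j\le J}k_{\bar y_j}\otimes k_{\bar y_j}$. As $0\le\kappa_\ell\le\ell$, we have $\E\norm{\mathcal C-\widehat{\mathcal C}}_{HS}^2\le\ell^4/J$.

Now fix $\bar y_1,\dots,\bar y_J$ and $A$ with $\norm A\le1$. Let $\varphi(y)=y^\T Ay/p$, let $s$ be the sign of $\varphi-\E(\varphi\mid a)$, and let $f=s-\E(s\mid a)$. Then $|f|\le2$ and $\norm f_{L^2}\le1$. Since $\norm A_F\le\sqrt p$,
\[
\E|\varphi-\E(\varphi\mid a)|=\E(\varphi f)\le p^{-1/2}\norm{\E f(\bar y)\bar y\bar y^\T}_F=\{\E f(\bar y)f(\bar y')\kappa(\bar y,\bar y')\}^{1/2}.
\]
Each $k_{\bar y_j}$ is a function of $a$, hence orthogonal to $f$. Therefore $\langle f,\widehat{\mathcal C}f\rangle=0$, and the Cauchy--Schwarz inequality gives
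\[
\E f(\bar y)f(\bar y')\kappa(\bar y,\bar y')\le4\omega_\ell+\langle f,\mathcal Cf\rangle^{1/2}\le4\omega_\ell+\norm{\mathcal C-\widehat{\mathcal C}}_{HS}^{1/2}.
\]
This bound does not depend on $A$. By \eqref{eq:noise}, $\varphi(\bar y)$ differs from $(x^\T Ax+\tr A)/p$ by $O(n^{-1/2})$ in $L^1$. Choose $\ell$ large, then $J$ large, and apply Markov's inequality. \qed

\subsection{Proof of Theorem \ref{thm:compare}}
By Lemma \ref{lem:stable} we may replace $Y$ by $\bar Y$ inside every rule. Expand $\norm{Z-\Xi_\rho}_F^2$. As $\norm Z_F^2/(np)\to1$, it suffices to compare all statistics
\[
\Phi=n^{-1}\tr(G^\T W_{T_1}R_{T_2}\cdots R_{T_{2k}}),\qquad G=Z/\sqrt n\ \text{ or }\ G=W_{T_0},
\]
with their surrogate versions. There are at most $e^{C_kn}$ of them. We show that for every $\varepsilon>0$ there is $\delta$, not depending on $M$, such that $\Pr(\max_\Phi|\Phi-\widetilde\Phi|>\varepsilon)\le\varepsilon+o(1)$. Let $\mathcal E$ be the event $\norm Z+\norm{\widetilde Z}\le2C_0\sqrt n$, whose probability tends to one.

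\emph{Step 1: replacing rows.} Fix $\Phi$. The $t$th hybrid data set has rows $(\bar y_s,z_s)$ for $s<t$, a zero row at $t$, and rows $(\widetilde y_s,\widetilde z_s)$ for $s>t$. Let $\Delta_t(y,z)$ be the change in $n\Phi$ when $(y,z)$ is inserted at position $t$. Telescoping gives
\[
\Phi-\widetilde\Phi=\frac1n\sum_t\{\Delta_t(\bar y_t,z_t)-\Delta_t(\widetilde y_t,\widetilde z_t)\}.
\]
Mark matrices of the hybrid by $\circ$, and let $\mathbf e_t$ be the $t$th coordinate vector. With $\psi_T=\ind\{t\in T\}/(1+y^\T R_T^\circ y/n)$, the Sherman--Morrison formula shows that after insertion
\begin{gather*}
Z=Z^\circ+\mathbf e_tz^\T,\qquad R_T=R_T^\circ-\psi_TR_T^\circ yy^\T R_T^\circ/n,\\
W_T=W_T^\circ+\psi_T(\mathbf e_t-W_T^\circ y/\sqrt n)\,y^\T R_T^\circ/\sqrt n .
\end{gather*}
Also $\mathbf e_t^\T Z^\circ=\mathbf e_t^\T W_T^\circ=0$. Thus $\Delta_t(y,z)$ is a polynomial, of degree and coefficients bounded in terms of $k$, in the $\psi_{T_j}$ and in the forms
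\[
y^\T A_{ti}y/n,\qquad y^\T A_{ti}z/n,\qquad i\le C_k .
\]
Here the $A_{ti}$ are a fixed list of $p\times p$ products of boundedly many of $R^\circ_{T_j}$, $W^\circ_{T_j}$, $Z^\circ/\sqrt n$ and their transposes, evaluated at the $t$th hybrid. The list includes the $R_{T_j}^\circ$. By the proof of Lemma \ref{lem:stable}, on $\mathcal E$,
\begin{equation}\label{eq:A}
\norm{A_{ti}}\le C_k,\qquad \rank(A_{ti}-A_{si})\le C_k|t-s|,\qquad |\Delta_t(\bar y_t,z_t)|+|\Delta_t(\widetilde y_t,\widetilde z_t)|\le C_k .
\end{equation}

For a type $b$ define
\[
V_b(A;y,z)=n^{-1}\big\{|y^\T Ay-\tr A(\I+\Omega_b)|+|y^\T Az-\tr A|\big\}.
\]
Put $\chi_t=1\wedge\sum_iV_{a_t}(A_{ti};\bar y_t,z_t)$, and define $\widetilde\chi_t$ likewise from $(\widetilde y_t,\widetilde z_t)$. If $\norm{\bar y_t}^2+\norm{\widetilde y_t}^2\le Ln$, then on $\mathcal E$ all the forms lie in a bounded set, on which $\Delta_t$ is a Lipschitz function of them. Hence, on $\mathcal E$,
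\begin{equation}\label{eq:lind}
|\Phi-\widetilde\Phi|\le\frac{C_k}n\#\{t:\norm{\bar y_t}^2+\norm{\widetilde y_t}^2>Ln\}+\frac{C_{k,L}}n\sum_t(\chi_t+\widetilde\chi_t).
\end{equation}
The first term does not depend on $\Phi$ and has mean at most $C_k/L$.

\emph{Step 2: conditional means.} Given the types, the $n$ real and $n$ surrogate rows are independent. Let $\mathcal H_t$ be generated by all types, all surrogate rows, and the real rows up to $t$. Then $A_{ti}$ is $\mathcal H_{t-1}$-measurable, and
\[
\E(\chi_t\mid\mathcal H_{t-1})\le\sum_i1\wedge v_{a_t}(A_{ti}),\qquad v_b(A)=\E\{V_b(A;\bar y,z)\mid a(\bar y)=b\}.
\]
Each $v_b$ is a seminorm, and
\begin{equation}\label{eq:v}
\sum_bw_bv_b(A)\le C(\delta+n^{-1/2})\norm A,\qquad v_b(A)\le\frac{C\norm A\rank A}{nw_b}.
\end{equation}
The first bound follows from \eqref{eq:regular} and \eqref{eq:noise}. For the second, expand $A$ in its singular vectors and note that the conditional second moment matrices of $x$, $z$ and $\bar y$ have norm at most $C/w_b$.

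The first bound needs the same $A$ for all types, whereas $A_{ti}$ varies with $t$. We therefore cut $[n]$ into at most $2\sqrt n$ intervals $I$ of length at most $\sqrt n$, and freeze $A_{ti}$ at the first index $s$ of each interval. Let $N_{Ib}$ count the sources of type $b$ in $I$. By \eqref{eq:A} and \eqref{eq:v}, on $\mathcal E$,
\begin{align*}
\sum_{t\in I}1\wedge v_{a_t}(A_{ti})
&\le\sum_bN_{Ib}\{1\wedge v_b(A_{si})\}+\frac{C_k}{\sqrt n}\sum_{t\in I}\frac1{w_{a_t}}\\
&\le C_k|I|(\delta+n^{-1/2})+\sum_b\big|N_{Ib}-|I|w_b\big|+\frac{C_k}{\sqrt n}\sum_{t\in I}\frac1{w_{a_t}} .
\end{align*}
The last two terms do not involve $\Phi$. Since $\E(1/w_{a_t})\le M$, their sum over $I$ has mean at most $C_kMn^{3/4}$.

For the surrogate rows, let $\widetilde{\mathcal H}_t$ be generated by all real rows and the surrogate rows from $t$ onward. Then $A_{ti}$ is $\widetilde{\mathcal H}_{t+1}$-measurable. The variance formula for Gaussian quadratic forms and $\norm{\Omega_b}\le C/w_b$ give $\E(\widetilde\chi_t\mid\widetilde{\mathcal H}_{t+1})\le C_kn^{-1/2}/w_{a_t}$ on $\mathcal E$.

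Consequently there is an event $\mathcal E'\subseteq\mathcal E$ on which, for every $\Phi$,
\[
\sum_t\E(\chi_t\mid\mathcal H_{t-1})\le C_k\delta n,\qquad\sum_t\E(\widetilde\chi_t\mid\widetilde{\mathcal H}_{t+1})\le C_k\delta n .
\]
For fixed $\delta$ and $M$, its probability tends to one uniformly over the type maps.

\emph{Step 3: all subsets at once.} As $0\le\chi_t\le1$, for every $u>0$ the process
\[
\exp\Big\{u\sum_{s\le t}\chi_s-(e^u-1)\sum_{s\le t}\E(\chi_s\mid\mathcal H_{s-1})\Big\}
\]
is a supermartingale. Taking $u=\log(1/\delta)$ gives
\[
\Pr\Big(\mathcal E',\ \sum_t\chi_t>\eta n\Big)\le\exp\{C_kn-\eta n\log(1/\delta)\}.
\]
The same bound holds for $\widetilde\chi_t$, with time reversed. Choose $L$ so that the first term of \eqref{eq:lind} exceeds $\varepsilon/2$ with probability at most $\varepsilon$. Put $\eta=\varepsilon/(4C_{k,L})$. Finally choose $\delta$ so small that the last display, summed over all $e^{C_kn}$ statistics, tends to zero. None of these choices involves $M$. \qed

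\section{Proofs of Section \ref{sec:estimator}}
We first show that the labels reveal the types.

\begin{lemma}\label{lem:observed}
For fixed $\ell$ and $t\ne j$,
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\Pr\{q_\ell(K_{tj}^\lambda)\ne q_\ell(\bar y_t^\T\bar y_j/\sqrt p)\}=0 .
\]
\end{lemma}
\begin{proof}
We have $K^\lambda=(n\lambda/\sqrt p)[\I-\{\I+Y^+(Y^+)^\T/(n\lambda)\}^{-1}]$. Let $\bar K^\lambda$ be the same matrix built from $\bar Y$. The difference $Y^+-\bar Y$ is $\alpha Z'$ plus a matrix of rank at most $d_n$. The proof of Lemma \ref{lem:stable} therefore gives $\E\norm{K^\lambda-\bar K^\lambda}_F^2\le C_\lambda(nd_n+\alpha^2n^2)$. By exchangeability, $\E(K_{tj}^\lambda-\bar K_{tj}^\lambda)^2\to0$.

Let $B=\{\I+\sum_{s\ne t,j}\bar y_s\bar y_s^\T/(n\lambda)\}^{-1}$, and let $\Gamma$ be the $2\times2$ matrix with entries $\bar y_r^\T B\bar y_s/(n\lambda)$ for $r,s\in\{t,j\}$. By the Schur complement formula, the corresponding block of $\{\I+\bar Y\bar Y^\T/(n\lambda)\}^{-1}$ is $(\I+\Gamma)^{-1}$. Thus
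\[
\bar K_{tj}^\lambda=p^{-1/2}\,\bar y_t^\T B\bar y_j/\det(\I+\Gamma).
\]
Here $\Gamma\succeq0$ and $\E\tr\Gamma\le C/\lambda$. By independence and \eqref{eq:ui},
\[
p^{-1}\E\{\bar y_t^\T(\I-B)\bar y_j\}^2\le Cp^{-1}\E\tr(\I-B)\le C/\lambda .
\]
So $K_{tj}^\lambda-\bar y_t^\T\bar y_j/\sqrt p\to0$ in probability as $n\to\infty$ and then $\lambda\to\infty$.

Given $x_t$ and $\bar y_j$, the variable $\bar y_t^\T\bar y_j/\sqrt p$ is normal with variance $\norm{\bar y_j}^2/p$, which exceeds $1/2$ with probability tending to one. It therefore lies within $u$ of one of the finitely many jumps of $q_\ell$ with probability at most $C_\ell u+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By Proposition \ref{prop:reduce}, it is enough to prove $\E\{\Ls(\widehat\Theta)-\Ls^{(k)}\}_+\to0$ for each $k$.

\emph{Step 1: least squares.} Since $\widehat\Theta-\Theta=(\I-\Pi_{\mathcal F})(Y^+-\Theta)+\Pi_{\mathcal F}(Y^--\Theta)$,
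\begin{equation}\label{eq:ls}
np\,\Ls(\widehat\Theta)=\min_{\Xi\in\mathcal F}\norm{Z+\alpha Z'-\Xi}_F^2+\norm{\Pi_{\mathcal F}(Y^--\Theta)}_F^2 .
\end{equation}
The Gaussian matrix $Y^--\Theta$ is independent of $Y^+$. The last term thus has mean $(1+\alpha^{-2})\,\E\dim\mathcal F=o(n^2)$. It remains to exhibit a good element of $\mathcal F$, which may depend on $\Theta$.

\emph{Step 2: rearranging the oracle.} Fix $\varepsilon>0$. Take $\delta\le\varepsilon$ from Theorem \ref{thm:compare}, and $\ell$, $J$ and the map $a$ from Lemma \ref{lem:anchors}. This map has at most $M=(\ell2^\ell+1)^J$ values.

Replace the first $J$ rows of $(\Theta,Z)$ by fresh independent copies, and let $a_t$ be the types in the modified sample. Thus $a_t=a(\bar y_t)$ for $t>J$. The modified sample is independent of the map $a$. By Lemma \ref{lem:stable}, the largest change in $\Ls_\rho$ over $\mathcal R_k$ has mean $o(1)$. Apply Corollary \ref{cor:table} conditionally on $a$. The map is irregular with probability at most $\delta$, and then the conditional mean of the maximum is still at most $C_k$. Hence
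\begin{equation}\label{eq:bar}
\limsup_n\E\max_{\rho\in\mathcal R_k}|\Ls_\rho-\overline\Ls_\rho|\le C_k\varepsilon .
\end{equation}

Let $\rho^*$ attain $\Ls^{(k)}$. Its sets give each source a membership pattern in $\{0,1\}^{k^2}$. Within each type, reassign these patterns so that they increase lexicographically with $t$. Call the new rule $\rho'$. Then $\overline\Ls_{\rho'}=\overline\Ls_{\rho^*}$, so by \eqref{eq:bar},
\begin{equation}\label{eq:sortedrule}
\limsup_n\E|\Ls_{\rho'}-\Ls^{(k)}|\le C_k\varepsilon .
\end{equation}

\emph{Step 3: passing to cells.} Within a type, the pattern of $\rho'$ changes fewer than $2^{k^2}$ times. So there is a function $\psi$ such that source $t$ has pattern $\psi(a_t,\lceil mt/n\rceil)$, except in at most $M2^{k^2}$ bins. Define $\psi$ arbitrarily on pairs that do not occur.

Put $\widehat a_t=(q_\ell(K^\lambda_{tj}))_{j\le J}$. By Lemma \ref{lem:observed}, we may fix an integer $\lambda$ with $\limsup_n\Pr(\widehat a_t\ne a_t)\le\varepsilon^2$ for $t>J$. Let $\rho''$ have the coefficients of $\rho'$ and the patterns $\psi(\widehat a_t,\lceil mt/n\rceil)$. Note that $q_\ell$ is a function of $q_m$ for $m\ge\ell$. Once $m\ge\max(k,\ell,J,\lambda)$, the sets of $\rho''$ are therefore unions of cells, and $\Xi_{\rho''}(Y^+)\in\mathcal F$.

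The rules $\rho'$ and $\rho''$ differ on
\[
r\le J+M2^{k^2}(n/m+1)+\#\{t>J:\widehat a_t\ne a_t\}
\]
sources, so $\limsup\E r/n\le\varepsilon^2$. By Lemma \ref{lem:stable},
\[
\norm{Z+\alpha Z'-\Xi_{\rho''}(Y^+)}_F\le\norm{Z-\Xi_{\rho'}(Y)}_F+C_k\big(\sqrt{nr}+\alpha\norm{Z'}_F\big).
\]
Squaring and using \eqref{eq:ls}, \eqref{eq:sortedrule} and the Cauchy--Schwarz inequality gives $\limsup\E\{\Ls(\widehat\Theta)-\Ls^{(k)}\}_+\le C_k\varepsilon$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}
Reveal the labels, let $T_j$ be the set of sources from component $j$, and give the $O_j$ independent Haar priors. The posterior mean of $\Theta_{T_j}$ is $Y_{T_j}(\I-B_j)$, where $B_j$ is the posterior mean of $(\I+O_j\Omega_jO_j^\T)^{-1}$. Given the labels, $B_j$ is an orthogonally equivariant function of $S_{T_j}$. It therefore commutes with each reflection $\I-2v_{T_j,i}v_{T_j,i}^\T$, and so has each $v_{T_j,i}$ as an eigenvector. The Bayes rule is thus of the form \eqref{eq:groupwise}, and its loss is at least $\Ls^{\rm part}$.

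By equivariance, this rule has the same risk $r_n$ at every member of $\mathcal P_n$. Hence $r_n$ is the Bayes risk, and it bounds the minimax risk from below, with or without labels. Also $\E\Ls^{\rm part}\le r_n$ throughout $\mathcal P_n$. Every sequence $\pi_n\in\mathcal P_n$ has projections with bounded fourth moments, so it satisfies Assumption \ref{a:prior} with $P=\I$. Theorem \ref{thm:main}, applied along a nearly worst-case sequence, gives $\sup_{\mathcal P_n}\E\Ls(\widehat\Theta)\le r_n+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}
\emph{Part (a).} The constant type map is $D_n$-regular. Its surrogate prior is $\Gauss(0,\E xx^\T)$, which satisfies Assumption \ref{a:prior}. By Theorem \ref{thm:compare} and Corollary \ref{cor:table}, for every $k$,
\begin{equation}\label{eq:onetype}
\E\max_{\rho\in\mathcal R_k}|\Ls_\rho-\widetilde\Ls_\rho|\to0,\qquad\E\max_{\rho\in\mathcal R_k}|\Ls_\rho-\E\widetilde\Ls_\rho|\to0 .
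\end{equation}
A fixed rule satisfies $\Xi_\rho(YO)=\Xi_\rho(Y)O$ for orthogonal $O$, so its risk does not change when the prior is rotated. The preceding proof, with one component, gives $\E\widetilde\Ls_\rho\ge r_n\ge\E\widetilde\Ls^{\rm glob}$. Thus $\E\Ls^{(k)}\ge\E\widetilde\Ls^{\rm glob}-o(1)$.

Let $\mathcal R^0_{k'}$ consist of the rules of order $k'$ that use only the sets $[n]$ and $\emptyset$. These are global singular value shrinkers. Apply Lemmas \ref{lem:large} and \ref{lem:approx} to the surrogate data, and then use \eqref{eq:onetype}. For each $\varepsilon>0$ there is $k'$ with
\[
\E\widetilde\Ls^{\rm glob}\ge\E\min_{\rho\in\mathcal R^0_{k'}}\widetilde\Ls_\rho-\varepsilon-o(1)\ge\E\Ls^{\rm glob}-\varepsilon-o(1).
\]
This proves the claim for $\Ls^{(k)}$. The claim for $\Ls^{\rm part}\le\Ls^{\rm glob}$ follows from Proposition \ref{prop:reduce}.

\emph{Part (b).} We find a correction that is orthogonal to all global shrinkers but correlated with the noise. It is an infinitesimal rotation of the sources, an idea suggested by the liberation gradient of \cite{Vo99}.

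Suppose $D_n>d>0$. Choose $A_0$ with $\norm{A_0}\le1$ such that $\varphi=x^\T A_0x/p$ has $\E|\varphi-\E\varphi|\ge d$. Then $\mathrm{Cov}(\varphi,\ind\{\varphi>\E\varphi\})\ge d/2$. Define sets of values of $x$ by
\[
B_2=B_4=\{\norm x^2\le Lp\},\qquad B_1=B_3=B_2\cap\{\varphi>\E\varphi\}.
\]
Put $\omega_i=\Pr(x\in B_i)$, $\Sigma_i=\E(\bar y\bar y^\T\ind\{x\in B_i\})$ and $\Delta=\omega_1\Sigma_2-\omega_2\Sigma_1$. The noise contributes $\omega_i\I$ to $\Sigma_i$ and cancels in $\Delta$. By \eqref{eq:ui}, $-\tr(A_0\Delta)/p$ tends to the covariance above as $L\to\infty$, uniformly in $n$. Fix $L$ so that $|\tr(A_0\Delta)|\ge dp/4$. Then $\norm\Delta_F^2\ge d^2p/16$.

Take disjoint nonrandom sets $I_1,\dots,I_4\subseteq[n]$, each of size $\tau n=\lfloor n/4\rfloor$, and let $T_i=\{t\in I_i:x_t\in B_i\}$. For $\lambda\ge1$ put
\[
Y_i^\lambda=Y_{T_i}(\I+S_{T_i}/\lambda)^{-1},\qquad S_i^\lambda=Y_{T_i}^\T Y_i^\lambda/n,\qquad A=\omega_1S_4^\lambda-\omega_2S_3^\lambda .
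\]
With $N=Y_1^\lambda A(Y_2^\lambda)^\T/n$, define
\[
G=(N-N^\T)Y=Y_1^\lambda AS_2^\lambda-Y_2^\lambda AS_1^\lambda .
\]
For every singular triple $(\sigma,u,v)$ of $Y$ we have $u^\T Gv=\sigma u^\T(N-N^\T)u=0$. Hence $\langle G,\Xi_{[n]}^*\rangle=0$. Moreover $\norm G_F\le C_\lambda n$, and $G$ is a linear combination of four products of the kind in Lemma \ref{lem:approx}(i).

By Lemmas \ref{lem:stable} and \ref{lem:approx}, replacing $Y$ by $\bar Y$ changes $\E\langle Z,G\rangle$ by $o(n^2)$. We make this replacement in the following calculation. Let $U_i^\lambda=Z^\T Y_i^\lambda/n$. The four blocks of rows are independent, so
\[
n^{-1}\E\langle Z,G\rangle=\tr(\E U_1^\lambda\,\E A\,\E S_2^\lambda)-\tr(\E U_2^\lambda\,\E A\,\E S_1^\lambda)+o(n).
\]
At $\lambda=\infty$ the means are $\E U_i^\infty=\tau\omega_i\I$, $\E S_i^\infty=\tau\Sigma_i$ and $\E A=\tau\Delta$. Since $0\preceq\E S_i^\lambda\preceq\tau\Sigma_i$, the norms of $\E S_i^\lambda$ and $\E A$ are bounded uniformly in $\lambda$.

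The truncation at $L$ and \eqref{eq:ui} give $\E\tr S_{T_i}^2\le Cn$. Also
\[
\tr(S_i^\infty-S_i^\lambda)\le\lambda^{-1}\tr S_{T_i}^2,\qquad\norm{Y_i^\infty-Y_i^\lambda}_F^2\le n\lambda^{-1}\tr S_{T_i}^2 .
\]
The nuclear norm of $U_i^\infty-U_i^\lambda$ is at most $\norm Z_F\norm{Y_i^\infty-Y_i^\lambda}_F/n$. Thus each mean is within $Cn\lambda^{-1/2}$, in nuclear norm, of its value at $\lambda=\infty$. Replacing first $\E U_i^\lambda$ and then the other factors,
\[
n^{-1}\E\langle Z,G\rangle\ge\tau^3\norm\Delta_F^2-Cn\lambda^{-1/2}-o(n).
\]
Fix $\lambda$ so large that $\E\langle Z,G\rangle\ge\gamma n^2$ for some $\gamma>0$ and all large $n$. For a small fixed $\eta>0$,
\[
\E\norm{Z-\Xi_{[n]}^*-\eta G}_F^2=np\,\E\Ls^{\rm glob}-2\eta\,\E\langle Z,G\rangle+\eta^2\E\norm G_F^2\le np\,\E\Ls^{\rm glob}-\eta\gamma n^2 .
\]
By Lemmas \ref{lem:large} and \ref{lem:approx}, with probability tending to one $\Xi^*_{[n]}+\eta G$ is within $\varepsilon n$ of a pooled rule of order $k(\varepsilon)$. For small $\varepsilon$ this gives $\liminf\E(\Ls^{\rm glob}-\Ls^{(k(\varepsilon))})>0$. Theorem \ref{thm:main} gives the final assertion. \qed

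\end{document}
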